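\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E\,}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\sH}{\mathscr H_P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Frob}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
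\newcommand{\dd}{\,\mathrm d}
\newcommand{\Iad}{\mathcal I^{\mathrm{ad}}_{p,\tau}}
\newcommand{\Ifix}{\mathcal I^{\mathrm{fix}}_{p,\tau}}
\newcommand{\eqd}{\overset{\mathrm d}{=}}

\title{Optimal Linear Representations and Sharp Prediction Regret:\\ Adaptive Measurements and Arbitrary Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah recently found the sharp regret of binary prediction when an omitted signal component and the temperature vanish together. His law concerns affine or low-rank quadratic students with a smooth link equal to that of the teacher. We extend it in two directions. First, for a Gaussian quadratic teacher we show that the outcome of any $p$ adaptively chosen linear measurements can be simulated from one scalar, a spectral truncation of the signal. For positive-semidefinite teachers the leading $p$ eigenvectors are therefore exactly optimal for every loss, link, temperature and dimension. This yields the sharp regret over all measurable predictors based on $p$ measurements. For indefinite teachers we identify the optimum to within one measurement, and for power-law spectra we compute the exact asymptotic gain from adaptivity. Second, we prove a scalar crossover law for mismatched and nonsmooth links, with vanishing relative error after subtraction of the misspecification. Uniform integrability is replaced by a Lindeberg-type condition, which we show to be necessary.
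\end{abstract}

\section{Introduction}
A sharp approximation law for one class of predictors does not reveal how much of the error is due to that class and how much is forced by the available information. In this paper we settle this question for prediction from linear measurements of a Gaussian input with a quadratic teacher. We also determine the range of validity of the scalar law on which the quadratic theory rests.

Let $F=H+R$, in which the student observes $H$, and $R$ is an independent centred residual of variance $\varepsilon^2$. The teacher produces a positive label with probability $G(\tau F)$. The student predicts $P(\alpha H+\beta)$ and is scored by the canonical proper loss of the link $P$. The main theorem of Shah \cite[Theorem~3.4]{shah} states that, as $\varepsilon\to0$ and $\tau\to\infty$, the least regret satisfies\footnote{Numbering and comparisons refer to the November 2026 text of \cite{shah}. The same arXiv record has since been listed under the title \emph{Information Loss and Prediction Regret under Partial Observation: Universality and Sharp Extremal Laws}. We have not seen a text with that title.}
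\begin{equation}\label{eq:shah}
E^{P,P}_{\varepsilon,\tau}\sim\rho_0\Phi_P(\varepsilon,\tau),\qquad
\Phi_P(\varepsilon,\tau)=\frac{\tau\varepsilon^2}{1+\sqrt{1+\tau^2\varepsilon^2/v_P}}.
\end{equation}
Here $\rho_0$ is the limiting density of $H$ at zero and $v_P$ is the variance of the law $P$. The hypotheses include $G=P\in C^2(\R)$, $P'>0$ and uniform integrability of $(R/\varepsilon)^2$.

For $F=X^\top\Lambda X-\tr\Lambda$, with $X$ standard Gaussian and $\Lambda\succeq0$, the same equivalent holds for the best quadratic student of rank $p$ \cite[Corollary~6.9]{shah}. For arbitrary functions of a $p$-dimensional projection, only the order of the optimal regret is obtained there, and only under logarithmic loss \cite[Theorems~5.11 and~6.1]{shah}. Two problems are explicitly left undecided. One is to identify the best projection when the decoder is unrestricted \cite[Remarks~5.7 and~6.5]{shah}. The other is to find the cost of omitting $R$ when $G\ne P$ and $\tau\varepsilon\to0$, where the misspecification is much larger than that cost \cite[Remark~3.3]{shah}. We solve both, and in the first we allow each measurement to depend on the outcomes of earlier ones.

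Our treatment of the first problem belongs to Blackwell's comparison of experiments \cite{blackwell}. Convolution factors are a classical means of ordering translation experiments \cite{torgersen}. Optimal projections for discriminating between two Gaussian laws are studied in \cite{dwivedi,chen}, and Cung, Girish and Telatar \cite{cung} prove Blackwell optimality of truncation among binary linear sketches in certain monotone problems. Wasilkowski and Wo\'zniakowski \cite{ww} show that adaptive information has no average-case advantage for \emph{linear} problems under Gaussian measures. Our target is nonlinear, and the answer turns out to depend on the signs of the eigenvalues. Shah uses eigenvalue interlacing to bound the conditional variance of $F$ from below \cite[Lemma~5.2]{shah}. We combine interlacing with the classical divisibility properties of chi-squared laws \cite{robbins,steutel} to extract an entire convolution factor from the conditional law.

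For the second problem we write the loss as a mixture of elementary threshold losses, an idea due to Schervish \cite{schervish} and developed in \cite{reid,ehm}. The integrated identity of \cite[Proposition~2.3]{shah} is the case of a constant density. Keeping the true density allows the large common part of two losses to be cancelled exactly, before any limit is taken.

\subsection{Summary of the contributions}
Let $H_p$ consist of the terms of $F$ belonging to the $p$ largest positive and the $p$ most negative eigenvalues of a symmetric matrix $\Lambda$, and put $R_p=F-H_p$. Theorem~\ref{thm:blackwell} shows that $H_p$ is at least as informative about $F$ as any $p$ adaptive linear measurements. If $\Lambda\succeq0$, the leading eigenvectors are consequently optimal at every finite $p$. For a fixed spectrum and a matched absolutely continuous link, the least regret over all such measurements and all decoders then satisfies
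\begin{equation}
\Iad\sim\rho_0\bigl[\sH(L_P/\tau-R_p)-v_P/\tau\bigr]\qquad(p,\tau\to\infty)
\end{equation}
along every joint path (Theorem~\ref{thm:global}). Here $L_P$ has law $P$ and $\sH$ is the cumulative Bayes risk. The competitors include networks of any depth whose first layer has width $p$.

For indefinite teachers, $p+1$ adaptive measurements suffice to compute $H_p$. If the eigenvalues of the two signs have moduli asymptotic to $c_\pm j^{-\gamma}$, Theorem~\ref{thm:power} gives sharp equivalents for both fixed and adaptive measurements. Their ratio tends to $\varkappa^2$ in the regular regime and to $\varkappa$ in the singular regime, where
\begin{equation}\label{eq:gain}
\varkappa=\frac{(c_+^{1/\gamma}+c_-^{1/\gamma})^{\gamma}}{(c_+^2+c_-^2)^{1/2}}.
\end{equation}

In the scalar problem, let $\Delta^{G,P}_{\varepsilon,\tau}$ be the increase in the optimal affine loss caused by observing $H$ instead of $F$. Theorem~\ref{thm:scalar} gives
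\begin{equation}\label{eq:main}
\Delta^{G,P}_{\varepsilon,\tau}\sim
\rho_0\sqrt{\frac{v_P}{v_G}}\;
\frac{\tau\varepsilon^2}{1+\sqrt{1+\tau^2\varepsilon^2/v_G}}
\end{equation}
with no differentiability of either link. For $G=P$ this is \eqref{eq:shah}. The residual need only satisfy $\E[R^2\one_{\{|R|>r\}}]=o(\varepsilon^2)$ for each $r>0$, and this condition cannot be weakened.

\subsection{Notation and conventions}
Limits are taken along sequences whose index is suppressed. We write $a\sim b$ if $a/b\to1$, $\Rightarrow$ for weak convergence and $\eqd$ for equality in law. The letters $W,W_i$ denote independent standard normal variables. Deterministic labels are included as $\tau=\infty$, with $1/\tau=0$ and formulae read by continuity. The regular and singular regimes are $\tau\varepsilon\to0$ and $\tau\varepsilon\to\infty$. To prove an equivalent along every joint path, it suffices to treat subsequences on which $\tau\varepsilon$ converges in $[0,\infty]$.

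\subsection{Organisation of the paper}
Section~\ref{sec:identities} contains the exact loss identities and Section~\ref{sec:scalar} the scalar asymptotics. Section~\ref{sec:comparison} proves the comparison theorem and does not depend on Section~\ref{sec:scalar}. The two parts are combined in Section~\ref{sec:spectral}, and Section~\ref{sec:discussion} records the limitations. Two auxiliary Gaussian lemmas are proved in the appendix.

\section{Threshold identities for canonical losses}\label{sec:identities}
\subsection{Canonical losses and cumulative Bayes risk}
Throughout, $P$ and $G$ are distribution functions with mean zero and variances $v_P,v_G\in(0,\infty)$, and $P$ is continuous and strictly increasing. The variables $L_P,L_G$ have these laws and are independent of each other and of the signal. Put
\begin{equation}
A(u)=\E(u-L_P)_+,\qquad B_P(q)=\inf_u\,[A(u)-qu],\qquad D_P(q,u)=A(u)-qu-B_P(q).
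\end{equation}
The losses for the labels $0$ and $1$ are $A(u)$ and $A(u)-u=\E(L_P-u)_+$. Since $A'=P$,
\begin{equation}\label{eq:bregman}
D_P(P(x),u)=A(u)-A(x)-P(x)(u-x)=\int_x^u[P(y)-P(x)]\dd y.
\end{equation}
The Bayes risk $B_P$ is continuous and strictly concave on $[0,1]$, and vanishes at the endpoints \cite[Section~2.1]{shah}.

The teacher probability is $q(F)$, where $q(x)=G(\tau x)$, or $q(x)=\one_{\{x\ge0\}}$ if $\tau=\infty$. The least regret of a measurable decoder of an observation $V$ is
\begin{equation}\label{eq:I}
I(V)=\inf_{u(\cdot)}\E D_P(q(F),u(V))=\E B_P\bigl(\E[q(F)\mid V]\bigr)-\E B_P(q(F)).
\end{equation}

Set $\sH(T)=\int_\R B_P(\Prob(T\le x))\dd x$. Then $\sH(aT)=a\sH(T)$ for $a>0$, and by Jensen's inequality adding an independent variable to $T$ cannot decrease $\sH$. We use two known facts.
\begin{enumerate}[label=(H\arabic*)]
\item $\sH(T)\le\sqrt{v_P\Var T}$. For nondegenerate $T$ of finite variance, equality holds exactly when $T\eqd aL_P+b$ with $a>0$ (\cite{klein}; \cite[Section~2.3]{shah}).
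\item If $T_n\Rightarrow T$ and $T_n^2$ is uniformly integrable, then $\sH(T_n)\to\sH(T)$ \cite[Lemma~4.9]{shah}.
\end{enumerate}

\subsection{Exact population identities}
Let $H$ have density $\rho$, and let $R$ be independent of $H$ with $\E R=0$ and $\E R^2=\varepsilon^2\in(0,\infty)$. For $\alpha>0$ and $\beta\in\R$, the losses of the restricted and the fully informed affine students are
\begin{align*}
\cL(\alpha,\beta)&=\E[A(\alpha H+\beta)-q(F)(\alpha H+\beta)],\\
\cL^\circ(\alpha,\beta)&=\E[A(\alpha F+\beta)-q(F)(\alpha F+\beta)].
\end{align*}
Both are convex and nonnegative. We express them through the kernel
\begin{equation}\label{eq:psi}
\Psi(t,m)=\int_t^m(m-h)\rho(h)\dd h=(m-t)^2\int_0^1(1-\theta)\rho(t+\theta(m-t))\dd\theta .
\end{equation}

\begin{proposition}[Threshold representations]\label{prop:identities}
Put $T_0=L_G/\tau$ and $M=(L_P-\beta)/\alpha$. Then
\begin{equation}\label{eq:loss}
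\cL(\alpha,\beta)=\alpha\E\Psi(T_0-R,M),\qquad
\cL^\circ(\alpha,\beta)=\alpha\E\Psi(T_0-R,M-R).
\end{equation}
If $\rho$ is bounded, both losses are finite and
\begin{equation}\label{eq:difference}
(\cL-\cL^\circ)(\alpha,\beta)=\alpha\E\bigl[\Psi(T_0,T_0-R)+\Psi(T_0-R,T_0)-\Psi(M,M-R)\bigr].
\end{equation}
If $G=P$, then for every nonnegative measurable weight $\rho$
\begin{equation}\label{eq:regret}
\int_\R\rho(h)\,\E D_P(q(h+R),\alpha h+\beta)\dd h=\alpha\E\Psi(L_P/\tau-R,M).
\end{equation}
\end{proposition}

\begin{proof}
The nonnegative function
\[
e(h;t,m)=(h-m)_+\one_{\{h<t\}}+(m-h)_+\one_{\{h\ge t\}}
\]
satisfies $\int e(h;t,m)\rho(h)\dd h=\Psi(t,m)$. Realise the label as $\one_{\{H\ge T_0-R\}}$. Since $\alpha H+\beta-L_P=\alpha(H-M)$, the formulae for the two outcome losses give $\cL=\alpha\E e(H;T_0-R,M)$. Replacing $H$ by $F$ in the student replaces $M$ by $M-R$. Tonelli's theorem now yields \eqref{eq:loss}.

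If $\rho$ is bounded, finiteness follows from \eqref{eq:psi}. Let $\Gamma$ be a primitive of the distribution function of $H$. Then $\Psi(t,m)=\Gamma(m)-\Gamma(t)-\Gamma'(t)(m-t)$, whence
\begin{align*}
\Psi(t-r,m)-\Psi(t-r,m-r)&=\Gamma(m)-\Gamma(m-r)-r\Gamma'(t-r)\\
&=\Psi(t,t-r)+\Psi(t-r,t)-\Psi(m,m-r)+r[\Gamma'(m)-\Gamma'(t)].
\end{align*}
Take $(t,m,r)=(T_0,M,R)$. The last term has mean zero because $\Gamma'$ is bounded and $R$ is centred and independent of $(T_0,M)$. This proves \eqref{eq:difference}.

Finally, \eqref{eq:bregman} can be rewritten as
\[
D_P(P(x),u)=\E\bigl[(u-L_P)_+\one_{\{L_P>x\}}+(L_P-u)_+\one_{\{L_P\le x\}}\bigr].
\]
With $x=\tau(h+r)$ and $u=\alpha h+\beta$, the right-hand side is $\alpha\E e(h;L_P/\tau-r,M)$. This expression is also valid for $\tau=\infty$, where regret and loss coincide. Integration over $h$ and the law of $R$ gives \eqref{eq:regret}.
\end{proof}

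\begin{remark}
In \eqref{eq:regret} the same variable $L_P$ occurs in both arguments of $\Psi$. This coupling accounts exactly for the subtraction of the teacher's Bayes risk.
\end{remark}

\section{Sharp asymptotics for arbitrary links}\label{sec:scalar}
\subsection{Assumptions and localisation}
Consider a sequence of models with $\varepsilon\to0$ and $\tau\to\infty$, subject to the following conditions.
\begin{enumerate}
\item[(D)] The densities $\rho$ are bounded by a common constant $K$, and there is $\rho_0>0$ such that $\omega(r)=\sup_{|h|\le r}|\rho(h)-\rho_0|$ satisfies $\lim_{r\downarrow0}\limsup\omega(r)=0$.
\item[(L)] $\E[R^2\one_{\{|R|>r\}}]=o(\varepsilon^2)$ for every fixed $r>0$.
\end{enumerate}
Both follow from the assumptions of \cite[Section~3.1]{shah}. Condition (L) is strictly weaker than uniform integrability of $(R/\varepsilon)^2$. For example, it holds if $R=\pm\sqrt\varepsilon$ with probability $\varepsilon/2$ each and $R=0$ otherwise.

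\begin{lemma}[Localisation with relative error]\label{lem:local}
Assume \textup{(D)} and \textup{(L)}. Let each of $T,T'$ have the form $a_1L_G+a_2L_P+a_3+a_4R$, with deterministic coefficients such that $a_1,a_2,a_3\to0$ and $|a_4|\le1$. Then
\[
\E\Psi(T,T')=\bigl(\tfrac12\rho_0+o(1)\bigr)\,\E(T-T')^2 .
\]
\end{lemma}

\begin{proof}
Fix $r>0$ and let $\Omega=\{\max(|T|,|T'|)>r\}$, so that $\Prob(\Omega)\to0$. By \eqref{eq:psi},
\[
\bigl|2\E\Psi(T,T')-\rho_0\E(T-T')^2\bigr|\le\omega(r)\,\E(T-T')^2+K\,\E[(T-T')^2\one_\Omega].
\]
The difference $T-T'$ is a linear combination of the four orthogonal variables $L_G,L_P,1,R$, and its square is at most four times the sum of the squared terms. It is therefore enough to show that $\E[U^2\one_\Omega]=o(\E U^2)$ for each of these variables $U$. The first three have fixed laws, and for them this follows from $\Prob(\Omega)\to0$. For $U=R$ we have $\Omega\subset\{|R|>r/2\}\cup\Omega'$, where $\Omega'$ is determined by $(L_G,L_P)$ and $\Prob(\Omega')\to0$. Independence and (L) give $\E[R^2\one_\Omega]=o(\varepsilon^2)$. Now let $r\downarrow0$.
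\end{proof}

\subsection{The crossover law}
\begin{definition}[Cost of information restriction]
We set $\Delta^{G,P}_{\varepsilon,\tau}=\inf\cL-\inf\cL^\circ$, both infima being over $\alpha>0$ and $\beta\in\R$.
\end{definition}

\begin{theorem}[Sharp crossover for arbitrary links]\label{thm:scalar}
Under \textup{(D)} and \textup{(L)}, the equivalent \eqref{eq:main} holds along every joint path. If $G=P$, then $\Delta^{P,P}_{\varepsilon,\tau}$ is the least affine regret $E^{P,P}_{\varepsilon,\tau}$. Thus \eqref{eq:shah} holds, and it is attained by $\alpha_*=(\tau^{-2}+\varepsilon^2/v_P)^{-1/2}$ and $\beta=0$.
\end{theorem}

\begin{proof}
Put $\delta_0=\sqrt{v_G}/\tau$ and $\delta=(\delta_0^2+\varepsilon^2)^{1/2}$. The right-hand side of \eqref{eq:main} equals $\rho_0\sqrt{v_P}(\delta-\delta_0)$. Applying Lemma~\ref{lem:local} to \eqref{eq:loss}, along arbitrary sequences of parameters in a compact set, gives
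\begin{equation}\label{eq:limit}
\delta^{-1}\cL(b/\delta,c)\longrightarrow\frac{\rho_0}{2}\Bigl(b+\frac{v_P+c^2}{b}\Bigr)
\end{equation}
locally uniformly on $(0,\infty)\times\R$. The limit has its unique minimum at $(\sqrt{v_P},0)$. On the boundary of any small disc about this point, the left-hand side eventually exceeds its value at the centre. As in \cite[Theorem~3.2]{shah}, convexity then places a global minimiser inside the disc. Hence $\cL$ has a minimiser $z_1=(\alpha_1,\beta_1)$ with
\[
\alpha_1\sim\sqrt{v_P}/\delta,\qquad\beta_1\to0,\qquad\cL(z_1)\sim\rho_0\sqrt{v_P}\,\delta .
\]
For finite $\tau$, \eqref{eq:limit} also holds with $(\cL^\circ,\delta_0)$ in place of $(\cL,\delta)$. Thus $\cL^\circ$ has a minimiser $z_0=(\alpha_0,\beta_0)$ satisfying the same three relations with $\delta_0$. For $\tau=\infty$ we have $\cL^\circ(\alpha,0)\le Kv_P/(2\alpha)$, so $\inf\cL^\circ=0$. In all cases
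\[
\Delta^{G,P}_{\varepsilon,\tau}=\rho_0\sqrt{v_P}(\delta-\delta_0)+o(\delta).
\]
This proves \eqref{eq:main} when $\tau\varepsilon$ is bounded away from zero, since $\delta=O(\delta-\delta_0)$ in that case.

Suppose now that $\tau\varepsilon\to0$. The optimality of $z_0$ and $z_1$ gives
\[
(\cL-\cL^\circ)(z_1)\le\Delta^{G,P}_{\varepsilon,\tau}\le(\cL-\cL^\circ)(z_0).
\]
At either point, Lemma~\ref{lem:local} shows that each of the three kernels in \eqref{eq:difference} has expectation $(\rho_0/2+o(1))\varepsilon^2$. Since $\alpha_0\sim\alpha_1\sim\tau\sqrt{v_P/v_G}$, both bounds are asymptotic to $\rho_0\sqrt{v_P/v_G}\,\tau\varepsilon^2/2$. This completes the proof of \eqref{eq:main}.

If $G=P$, then $\inf\cL^\circ=\E B_P(q(F))$: take $(\alpha,\beta)=(\tau,0)$ for finite $\tau$, while both sides vanish for $\tau=\infty$. Hence $\Delta^{P,P}_{\varepsilon,\tau}=E^{P,P}_{\varepsilon,\tau}$. Moreover $\alpha_*=\sqrt{v_P}/\delta$, and
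\begin{equation}\label{eq:mass}
\frac{\alpha_*}{2}\,\E\Bigl(\frac{L_P}{\tau}-R-\frac{L_P}{\alpha_*}\Bigr)^2
=\frac{\sqrt{v_P}}{2\delta}\bigl[(\delta-\delta_0)^2+\varepsilon^2\bigr]=\Phi_P(\varepsilon,\tau).
\end{equation}
By \eqref{eq:regret} and Lemma~\ref{lem:local}, the regret at $(\alpha_*,0)$ is asymptotic to $\rho_0$ times this quantity.
\end{proof}

\begin{proposition}[Necessity of the tail condition]
Let $G=P$, let $H$ be standard normal, and let $\varepsilon\to0$ and $\tau\to\infty$. Then \eqref{eq:shah} holds if and only if \textup{(L)} holds.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:scalar}. If (L) fails, pass to a subsequence on which $\E[R^2\one_{\{|R|>r\}}]\ge c\varepsilon^2$ for fixed $r,c>0$. Since $\rho\le\rho_0$, we always have $\Psi(t,m)\le\rho_0(t-m)^2/2$. If $|t-m|>r/2$, at least half of the segment from $t$ to $m$ lies outside $[-r/8,r/8]$. By \eqref{eq:psi}, the bound then improves by a factor $1-c_r$, with $c_r>0$ depending only on $r$.

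Let $U=(1/\tau-1/\alpha_*)L_P-R$, so that $\E U^2=(\delta-\delta_0)^2+\varepsilon^2\le2\varepsilon^2$. The event $\{|U+R|\le r/2\}$ is independent of $R$ and has probability tending to one. On its intersection with $\{|R|>r\}$ we have $|U|\ge|R|/2>r/2$. Therefore
\[
\E[U^2\one_{\{|U|>r/2\}}]\ge(c/8-o(1))\,\E U^2.
\]
Equations \eqref{eq:regret} and \eqref{eq:mass} give $E^{P,P}_{\varepsilon,\tau}\le(1-cc_r/8+o(1))\rho_0\Phi_P(\varepsilon,\tau)$, contrary to \eqref{eq:shah}.
\end{proof}

\subsection{Unrestricted decoders}
For $G=P$ define
\begin{equation}
J_\tau(R)=\sH(L_P/\tau-R)-v_P/\tau,\qquad\Phi_P^*(\varepsilon,\tau)=J_\tau(\varepsilon W).
\end{equation}
By Section~\ref{sec:identities}, $\Phi_P^*$ is nondecreasing in $\varepsilon$. For smooth links the next result follows from \cite[Theorem~4.4]{shah}. We prove it for all absolutely continuous links, in the form needed later.

\begin{proposition}[Sharp representation error]\label{prop:bayes}
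Assume \textup{(D)}, let $G=P$ be absolutely continuous, and let $(R/\varepsilon)^2$ be uniformly integrable. Then $I(H)\sim\rho_0J_\tau(R)$. If in addition $R/\varepsilon\Rightarrow W$ and $\varepsilon'\sim\varepsilon$, then
\[
J_\tau(R)\sim\Phi_P^*(\varepsilon,\tau)\sim\Phi_P^*(\varepsilon',\tau).
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_P(\varepsilon,\tau)$, $\eta=\tau\varepsilon$ and $Z=R/\varepsilon$, and set
\begin{align*}
j(h)&=\inf_u\E D_P(q(h+R),u)=B_P(\E q(h+R))-\E B_P(q(h+R)),\\
k(h)&=\E D_P(q(h+R),\alpha_*h).
\end{align*}
Then $0\le j\le k$ and $I(H)=\int\rho j$. Also $\int j=J_\tau(R)$, by translation invariance and $\sH(L_P)=v_P$. Equations \eqref{eq:regret} and \eqref{eq:mass} with weight one give $\int k=\Phi$. Theorem~\ref{thm:scalar} for the uniform density on $[-r,r]$ gives $\int_{-r}^rk\sim\Phi$. Hence $\int_{|h|>r}j=o(\Phi)$ for each $r>0$, and (D) implies
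\begin{equation}\label{eq:Iadd}
I(H)=\rho_0J_\tau(R)+o(\Phi).
\end{equation}

Pass to a subsequence on which $\eta\to\eta_0\in[0,\infty]$ and $Z\Rightarrow Z_0$. The limit $Z_0$ has unit variance. If $\eta_0>0$, scaling and (H2) give
\begin{equation}\label{eq:ratio}
\frac{J_\tau(R)}{\Phi}=\frac{J_\eta(Z)}{\Phi_P(1,\eta)}\longrightarrow\frac{J_{\eta_0}(Z_0)}{\Phi_P(1,\eta_0)}.
\end{equation}
The limit is positive, because $J_{\eta_0}(Z_0)$ is an integrated Jensen gap, $B_P$ is strictly concave and $Z_0$ is nondegenerate.

Let $\eta_0=0$, and fix $a>0$ and a point $x$ at which $P$ is differentiable. By \eqref{eq:bregman}, uniformly for $|z|,|w|\le a$,
\[
D_P(P(x+\eta z),x+\eta w)=\tfrac12\eta^2P'(x)(z-w)^2+o(\eta^2).
\]
In the infimum defining $j(x/\tau)$, discard the event $\{|Z|>a\}$. What remains is minimised at some $u=x+\eta w$ with $|w|\le a$, since $D_P(P(y),u)$ increases as $u$ moves away from $y$. Thus
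\[
j(x/\tau)\ge\tfrac12\eta^2P'(x)\min_w\E[(Z-w)^2\one_{\{|Z|\le a\}}]+o(\eta^2).
\]
By uniform integrability, the minimum tends to one as $a\to\infty$, uniformly along the sequence. Consequently
\begin{equation}\label{eq:pointwise}
\liminf\eta^{-2}j(x/\tau)\ge P'(x)/2\qquad\text{for almost every }x.
\end{equation}
Since $\int P'=1$, Fatou's lemma gives $J_\tau(R)\ge(1-o(1))\eta^2/(2\tau)$. As $J_\tau(R)\le\Phi\sim\eta^2/(2\tau)$, we obtain $J_\tau(R)/\Phi\to1$.

In every case $J_\tau(R)/\Phi$ has a positive limit determined by $\eta_0$ and the law of $Z_0$. Together with \eqref{eq:Iadd}, this proves the first assertion. For the second, apply the same conclusion to $R$, $\varepsilon W$ and $\varepsilon'W$, and use $\Phi_P(\varepsilon',\tau)\sim\Phi_P(\varepsilon,\tau)$.
\end{proof}

\section{Exact comparison of linear representations}\label{sec:comparison}
\subsection{Quadratic teachers and adaptive measurements}
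Let $X\sim\cN(0,I_d)$ and let $\Lambda$ be a real symmetric matrix. List its positive eigenvalues as $\lambda_1^+\ge\lambda_2^+\ge\cdots$ and the moduli of its negative eigenvalues as $\lambda_1^-\ge\lambda_2^-\ge\cdots$, padding both lists with zeros. With $X_j$ and $X_{-j}$ the corresponding coordinates of $X$,
\begin{equation}\label{eq:teacher}
F=X^\top\Lambda X-\tr\Lambda=\sum_{j\ge1}\bigl[\lambda_j^+(X_j^2-1)-\lambda_j^-(X_{-j}^2-1)\bigr],
\end{equation}
where terms with zero coefficient are omitted. Let $H_p$ be the sum over $j\le p$, and put $R_p=F-H_p$ and $s_p^2=\Var R_p$. For $\Lambda\succeq0$ this is the usual truncation to rank $p$.

\begin{definition}[Linear representations]
An adaptive representation of size $p$ is a vector $V=(\xi,y_1,\ldots,y_p)$, in which $\xi$ is uniform on $[0,1]$ and independent of $X$, and
\[
y_i=u_i^\top X,\qquad u_i=u_i(\xi,y_1,\ldots,y_{i-1})\in\R^d,
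\]
for Borel maps $u_i$. The representation is fixed if the $u_i$ are constant. We denote by $\Iad$ and $\Ifix$ the infima of $I(V)$ over adaptive and over fixed representations of size $p$.
\end{definition}

Conditionally on $V$, the input has law $\cN(x,\Pi)$, where $x=x(V)$ and $\Pi=\Pi(V)$ is the orthogonal projection onto $\{u_1,\ldots,u_p\}^\perp$. This standard fact follows by induction. If the current conditional law is $\cN(x,\Pi)$, the next direction $u$ is already determined. Put $w=\Pi u$. If $w=0$, the measurement changes nothing. Otherwise the outcome $y$ changes the law to
\[
\cN\bigl(x+(y-u^\top x)w/|w|^2,\ \Pi-ww^\top/|w|^2\bigr).
\]

\subsection{A common convolution factor}
\begin{lemma}[Chi-squared factor]\label{lem:chi}
If $c\ge\lambda>0$ and $m\in\R$, then $c(W+m)^2\eqd\lambda W^2+Q$ for some $Q\ge0$ independent of $W$.
\end{lemma}

\begin{proof}
This is a form of the self-decomposability of the gamma law \cite{steutel}. For $s\ge0$, a Gaussian integral and Frullani's formula give
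\[
\frac{\E e^{-sc(W+m)^2}}{\E e^{-s\lambda W^2}}
=\Bigl(\frac{1+2\lambda s}{1+2cs}\Bigr)^{1/2}\exp\Bigl(-\frac{cm^2s}{1+2cs}\Bigr)
=\exp\Bigl(-\int_0^\infty(1-e^{-sy})\kappa(y)\dd y\Bigr),
\]
where
\[
\kappa(y)=\frac{e^{-y/(2c)}-e^{-y/(2\lambda)}}{2y}+\frac{m^2}{4c}e^{-y/(2c)} .
\]
The function $\kappa$ is nonnegative and integrable. The quotient is therefore the Laplace transform of a compound Poisson variable $Q\ge0$.
\end{proof}

\begin{lemma}[Unavoidable conditional factor]\label{lem:factor}
Let $x\in\R^d$, let $\Pi$ be an orthogonal projection of rank at least $d-p$, and let $X'\sim\cN(x,\Pi)$. Then the law of $X'^\top\Lambda X'-\tr\Lambda$ is the convolution of the law of $R_p$ with a probability measure.
\end{lemma}

\begin{proof}
Diagonalise the compression of $\Lambda$ to the range of $\Pi$, and let $c_i$ be its eigenvalues. For constants $a$ and $b_i$,
\begin{equation}\label{eq:conditional}
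X'^\top\Lambda X'-\tr\Lambda\eqd a+\sum_i(c_iW_i^2+2b_iW_i).
\end{equation}
Suppose that $\lambda^+_{p+j}>0$. The span of the leading $p+j$ positive eigenvectors meets the range of $\Pi$ in dimension at least $j$. By the Courant--Fischer principle, the $j$th largest $c_i$ is at least $\lambda^+_{p+j}$. The same argument applies to $-\Lambda$. Each nonzero coefficient of $R_p$ can thus be assigned its own index $i$, such that $c_i$ has the same sign and at least the same modulus.

For each assigned index, complete the square in \eqref{eq:conditional} and apply Lemma~\ref{lem:chi}, after a change of sign if $c_i<0$. Up to an additive constant, this splits off the corresponding term of $R_p$ as an independent summand. The remainders, the constants and the unassigned terms form the other factor.
\end{proof}

\subsection{Optimality of spectral truncation}
\begin{theorem}[Simulation from the truncated signal]\label{thm:blackwell}
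Let $\Lambda$ be symmetric and let $V$ be an adaptive representation of size $p$. There is a Markov kernel $\mathcal K$ such that, if $V'$ has conditional law $\mathcal K(H_p,\cdot)$ given $X$, then
\[
(F,V')\eqd(F,V).
\]
In particular, every decision rule based on $V$ is matched, simultaneously for all losses depending on $F$ and the decision, by a randomised rule based on $H_p$.
\end{theorem}

\begin{proof}
The characteristic function $\varphi$ of $R_p$ is a finite product of factors $e^{-it\lambda}(1-2it\lambda)^{-1/2}$, and so has no zeros. By Lemma~\ref{lem:factor}, the conditional law of $F$ given $V=v$ is the convolution of the law of $R_p$ with a probability measure $\nu_v$. The characteristic function of $\nu_v$ is $\E[e^{itF}\mid V=v]/\varphi(t)$. This is measurable in $v$, so $v\mapsto\nu_v$ is a Markov kernel by Fourier inversion.

On an auxiliary space, draw $\widetilde V\eqd V$, then draw $\widetilde H$ from $\nu_{\widetilde V}$, and finally draw $\widetilde R\eqd R_p$ independently of $(\widetilde V,\widetilde H)$. By construction,
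\begin{equation}\label{eq:coupling}
(\widetilde H+\widetilde R,\widetilde V)\eqd(F,V).
\end{equation}
Since $H_p$ and $R_p$ are independent, comparison of the first marginals gives
\[
\varphi(t)\,\E e^{it\widetilde H}=\E e^{itF}=\varphi(t)\,\E e^{itH_p}.
\]
Cancelling $\varphi$ shows that $\widetilde H\eqd H_p$. Let $\mathcal K$ be a regular conditional law of $\widetilde V$ given $\widetilde H$. Then $(H_p,V')\eqd(\widetilde H,\widetilde V)$, and $R_p$ is independent of $(H_p,V')$. Hence $(H_p,R_p,V')\eqd(\widetilde H,\widetilde R,\widetilde V)$, and \eqref{eq:coupling} proves the assertion.
\end{proof}

\begin{corollary}[Exact optimal representation]\label{cor:exact}
For all links $G,P$, all $\tau\in(0,\infty]$ and all $1\le p<d$,
\begin{equation}\label{eq:sandwich}
I(H_p)\le\Iad\le I(H_{p-1}).
\end{equation}
If $\Lambda\succeq0$, then
\begin{equation}\label{eq:exact}
\Iad=\Ifix=I(H_p),
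\end{equation}
and the leading $p$ eigenvectors attain this value. If moreover $\tau<\infty$, $G$ is strictly increasing and $\lambda_p^+>\lambda_{p+1}^+$, then the directions of every optimal adaptive representation almost surely span the leading eigenspace of dimension $p$.
\end{corollary}

\begin{proof}
Let $m(h)=\E q(h+R_p)$. With $V'$ as in Theorem~\ref{thm:blackwell}, we have $\E[q(F)\mid V']=\E[m(H_p)\mid V']$. Jensen's inequality in \eqref{eq:I} gives $I(V)=I(V')\ge I(H_p)$.

For the upper bound in \eqref{eq:sandwich}, measure
\[
y_j=\sqrt{\lambda_j^+}\,X_j-\sqrt{\lambda_j^-}\,X_{-j}\quad(j<p),\qquad
y_p=\sum_{j<p}y_j\Bigl(\sqrt{\lambda_j^+}\,X_j+\sqrt{\lambda_j^-}\,X_{-j}\Bigr).
\]
The last measurement is linear in $X$ once the earlier outcomes are known, and $y_p$ differs from $H_{p-1}$ by a constant. If $\Lambda\succeq0$, then $H_p$ is a function of the leading $p$ coordinates, which proves \eqref{eq:exact}.

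Under the final hypotheses $m$ is strictly increasing. Since $B_P$ is strictly concave, equality in Jensen's inequality makes $H_p$ a function of $V'$ almost surely. Hence $\Var(F\mid V)=s_p^2$ almost surely. By \eqref{eq:conditional}, this variance is at least $2\sum_jc_j^2$, and the ordered eigenvalues satisfy $c_j\ge\lambda^+_{p+j}\ge0$. Thus $c_j=\lambda^+_{p+j}$ for all $j$, and
\[
\tr((I_d-\Pi)\Lambda)=\lambda_1^++\cdots+\lambda_p^+.
\]
In the eigenbasis of $\Lambda$, the diagonal entries of the projection $I_d-\Pi$ lie in $[0,1]$ and have sum at most $p$. The spectral gap forces the first $p$ of them to equal one and the others to vanish.
\end{proof}

\begin{remark}
The kernel $\mathcal K$ does not involve the link or the loss. For $\Lambda\succeq0$ the same measurements are therefore optimal for misclassification error, for nonmonotone links and for estimating any function of $F$. Estimating $F$ itself under squared loss recovers the Eckart--Young error $s_p^2$.
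\end{remark}

\section{Sharp spectral asymptotics over all predictors}\label{sec:spectral}
In this section $G=P$. We fix nonincreasing, nonnegative, square-summable sequences $(\lambda_j^\pm)$ with $\lambda_j^+>0$ for all $j$. The teacher consists of the terms $j\le N$ of \eqref{eq:teacher}, where $N=N(p)>p$, and $p\to\infty$. Let $F_\infty$ be the sum of the whole series, which converges almost surely and in $L^2$. Write $\rho_\infty$ for its continuous density and put $\rho_0=\rho_\infty(0)$. By Lemmas~\ref{lem:density} and~\ref{lem:clt}, the signals $H_p$ satisfy (D) and $(R_p/s_p)^2$ is uniformly integrable.

\subsection{Positive-semidefinite teachers}
For comparison we recall the optimal regret of a quadratic student,
\[
\mathcal E^P_{p,\tau}=\inf_{S\succeq0,\ \rank S\le p}\E D_P(q(F),X^\top SX-\tr S).
\]
Such a student is a function of $p$ fixed measurements, so $\Iad\le\Ifix\le\mathcal E^P_{p,\tau}$.

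\begin{theorem}[Global sharp regret]\label{thm:global}
Suppose that $\lambda_j^-=0$ for all $j$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $P$ is absolutely continuous, then along every path with $\tau\to\infty$
\[
\Iad=\Ifix\sim\rho_0\bigl[\sH(L_P/\tau-R_p)-v_P/\tau\bigr].
\]
\item If $P$ is absolutely continuous and $\tau\in(0,\infty)$ is fixed, then
\[
\Iad=\Ifix\sim\mathcal E^P_{p,\tau}\sim\tfrac12\tau s_p^2\,\E\rho_\infty(L_P/\tau).
\]
\item For every $P$, and along every path with $\tau\to\infty$, $\mathcal E^P_{p,\tau}\sim\rho_0\Phi_P(s_p,\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:exact} and Proposition~\ref{prop:bayes}.

For (ii), let $\rho_p$ be the density of $H_p$. The proof of \eqref{eq:pointwise} used $\eta=\tau s_p\to0$ but not $\tau\to\infty$. Fatou's lemma applied to $I(H_p)=\tau^{-1}\int\rho_p(x/\tau)j(x/\tau)\dd x$ therefore gives the lower bound. By \eqref{eq:regret}, the quadratic student $\tau H_p$ has regret
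\[
\tau\,\E\Bigl[R_p^2\int_0^1(1-\theta)\rho_p\bigl(L_P/\tau-(1-\theta)R_p\bigr)\dd\theta\Bigr].
\]
The densities converge uniformly to the bounded, uniformly continuous function $\rho_\infty$, and $R_p$ satisfies (L). This regret is thus $\frac12\tau s_p^2(\E\rho_\infty(L_P/\tau)+o(1))$. The coefficient is positive because $L_P$ has full support.

In (iii), the student $\alpha_*H_p$ gives the upper bound by Theorem~\ref{thm:scalar}. For the lower bound we use the conditioning device of \cite[Theorem~6.8]{shah}. By \cite[Proposition~6.2]{shah}, which requires no smoothness, the regret does not increase when $S$ is replaced by the diagonal matrix with the same eigenvalues, arranged in decreasing order in the teacher eigenbasis. Condition on $X_2,\ldots,X_p$. A diagonal student of this form becomes $\alpha H_p+\beta$ with $\alpha\ge0$. The conditional density of $H_p$ is $g(\cdot-C_p)$, where $C_p=\sum_{j=2}^p\lambda_j^+(X_j^2-1)$ and $g$ is the density of $\lambda_1^+(X_1^2-1)$. We set $g(-\lambda_1^+)=0$, so that $g$ is lower semicontinuous. Since regret is nonnegative, for every $r>0$
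\[
\mathcal E^P_{p,\tau}\ge\E\Bigl[\inf_{|h|\le r}g(h-C_p)\Bigr]\;
\inf_{\alpha\ge0,\,\beta\in\R}\int_{-r}^r\E D_P(q(h+R_p),\alpha h+\beta)\dd h .
\]
By continuity the slope $\alpha=0$ may be omitted. Theorem~\ref{thm:scalar} for the uniform density on $[-r,r]$ then shows that the second factor is asymptotic to $\Phi_P(s_p,\tau)$.

As $C_p\to C_\infty$ almost surely, Fatou's lemma bounds the lower limit of the first factor from below by $\E\inf_{|h|\le2r}g(h-C_\infty)$. This increases to $\E g(-C_\infty)$ as $r\downarrow0$. By Lemma~\ref{lem:density}, $C_\infty$ has a bounded density. Its convolution with $g\in L^1$ is continuous and hence equals $\rho_\infty$ everywhere. Thus $\E g(-C_\infty)=\rho_0$, as required.
\end{proof}

\subsection{Power-law spectra and the gain from adaptivity}
We now admit both signs, and assume that
\begin{equation}\label{eq:power}
j^\gamma\lambda_j^\pm\to c_\pm,\qquad c_+>0,\quad c_-\ge0,\quad\gamma>\tfrac12,\qquad N/p\to\infty.
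\end{equation}
Let $\ell_1,\ell_2,\ldots$ be the eigenvalues of the whole spectrum in order of decreasing modulus. Counting those above a given modulus shows that $|\ell_j|\sim(c_+^{1/\gamma}+c_-^{1/\gamma})^\gamma j^{-\gamma}$. The teacher contains $\ell_1,\ldots,\ell_N$. Let $\sigma_p^2$ be its variance after the terms belonging to $\ell_1,\ldots,\ell_p$ are removed. Comparison of sums with integrals gives
\begin{equation}\label{eq:tails}
s_p^2\sim\frac{2(c_+^2+c_-^2)}{2\gamma-1}\,p^{1-2\gamma},\qquad\sigma_p\sim\varkappa s_p,
\end{equation}
with $\varkappa$ as in \eqref{eq:gain}. These equivalents are unaffected by changing the truncation rank by $o(p)$.

\begin{theorem}[Sharp adaptive and fixed laws]\label{thm:power}
Assume \eqref{eq:power} and let $P$ be absolutely continuous. Along every path with $p,\tau\to\infty$,
\[
\Iad\sim\rho_0\Phi_P^*(s_p,\tau),\qquad\Ifix\sim\rho_0\Phi_P^*(\sigma_p,\tau).
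\]
In particular, $\Ifix/\Iad$ tends to $\varkappa^2$ if $\tau s_p\to0$ and to $\varkappa$ if $\tau s_p\to\infty$.
\end{theorem}

\begin{proof}
Since $\lambda_p^\pm=o(s_p)$, Lemma~\ref{lem:clt} shows that $R_p/s_p$ and $R_{p-1}/s_{p-1}$ are asymptotically standard normal. Proposition~\ref{prop:bayes} evaluates both sides of \eqref{eq:sandwich} and gives the adaptive equivalent. Measuring the eigenvectors of $\ell_1,\ldots,\ell_p$ gives the upper bound for $\Ifix$ in the same way.

For the lower bound, take any sequence of fixed representations of size $p$. Put $k=\lceil p^{1-1/(4\gamma)}\rceil$, so that $k\to\infty$, $k=o(p)$ and $|\ell_k|=o(\sigma_p)$. Let $\widehat H$ be the sum of the terms belonging to $\ell_1,\ldots,\ell_k$, and let $X'$ and $\Lambda'$ denote the remaining coordinates and matrix. Revealing the first $k$ coordinates as well cannot increase the regret. The enlarged observation consists of these coordinates and a standard Gaussian vector $Z$ of at most $p$ orthonormal coordinates of $X'$.

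Let $Z^\perp$ contain the complementary coordinates, and let $\Lambda_{11},\Lambda_{12},\Lambda_{22}$ be the corresponding blocks of $\Lambda'$. Given $Z=z$, we have $F=\widehat H+\mu(z)+R_z$, where
\[
\mu(z)=z^\top\Lambda_{11}z-\tr\Lambda_{11},\qquad
R_z=2z^\top\Lambda_{12}Z^\perp+(Z^\perp)^\top\Lambda_{22}Z^\perp-\tr\Lambda_{22}.
\]
The residual $R_z$ is centred and independent of the first $k$ coordinates. Its variance is $\varepsilon(z)^2=4|\Lambda_{12}^\top z|^2+2\Frob{\Lambda_{22}}^2$. The singular values of $\Lambda_{11}$ are bounded by the corresponding ones of $\Lambda'$, and hence
\[
\bar\varepsilon^2:=\E\varepsilon(Z)^2=2\Frob{\Lambda'}^2-2\Frob{\Lambda_{11}}^2\ge\sigma_{p+k}^2\sim\sigma_p^2 .
\]
In particular $\op{\Lambda'}=o(\bar\varepsilon)$, and
\[
\Var\bigl(\varepsilon(Z)^2\bigr)=32\Frob{\Lambda_{12}\Lambda_{12}^\top}^2\le8\op{\Lambda'}^2\,\bar\varepsilon^2=o(\bar\varepsilon^4).
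\]
Both $\bar\varepsilon^2$ and $\E\mu(Z)^2$ are at most $2\Frob{\Lambda'}^2$, which tends to zero. By Chebyshev's inequality there are sets $\mathcal Z_p$ with $\Prob(Z\in\mathcal Z_p)\to1$ on which $\varepsilon(z)/\bar\varepsilon\to1$ and $\mu(z)\to0$ uniformly.

Choose any $z_p\in\mathcal Z_p$. The signals $\widehat H+\mu(z_p)$ satisfy (D) by Lemma~\ref{lem:density}. By Lemma~\ref{lem:clt}, $R_{z_p}/\varepsilon(z_p)\Rightarrow W$ with uniformly integrable squares. Given $Z=z_p$, the conditional teacher probability depends on the first $k$ coordinates only through $\widehat H$. Proposition~\ref{prop:bayes} therefore shows that the least conditional regret is asymptotic to
\[
\rho_0\Phi_P^*(\bar\varepsilon,\tau)\ge\rho_0\Phi_P^*(\sigma_{p+k},\tau)\sim\rho_0\Phi_P^*(\sigma_p,\tau).
\]
Since the points $z_p$ were arbitrary, the estimate is uniform on $\mathcal Z_p$. Integrating over $\mathcal Z_p$ and discarding the nonnegative remainder proves the lower bound.

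Finally, the proof of Proposition~\ref{prop:bayes} gives $\Phi_P^*(\varepsilon,\tau)\sim\tau\varepsilon^2/2$ in the regular regime, and \eqref{eq:ratio} gives $\Phi_P^*(\varepsilon,\tau)\sim\varepsilon\sH(W)$ in the singular regime. The two limits of the ratio follow from \eqref{eq:tails}.
\end{proof}

\begin{remark}
Since $1/\gamma<2$, we have $\varkappa>1$ exactly when $c_->0$. For a balanced spectrum, $\varkappa=2^{\gamma-1/2}$, and $p$ adaptive measurements are asymptotically worth $2p$ fixed ones.
\end{remark}

\begin{remark}
Let the power-law teacher be positive semidefinite. If $P$ is Gaussian, (H1) gives $\Phi_P^*=\Phi_P$. The calibrated quadratic student is then asymptotically optimal among all predictors based on $p$ adaptive measurements, along every joint path. Under logarithmic loss with deterministic labels,
\[
\mathcal I^{\mathrm{ad}}_{p,\infty}\sim\rho_0\,\sH(W)\,s_p,\qquad
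\mathcal E^P_{p,\infty}\sim\rho_0\frac{\pi}{\sqrt3}\,s_p .
\]
The first constant is strictly smaller by (H1). Numerically $\sH(W)\approx1.806$ and $\pi/\sqrt3\approx1.814$, so unrestricted decoding and adaptivity together improve on the quadratic student by about $0.4\%$.
\end{remark}

\section{Discussion and concluding remarks}\label{sec:discussion}
However $p$ linear measurements are chosen, the spectral tail $R_p$ survives as an independent summand in the conditional law of the teacher signal. This fact turns an optimisation over measurement strategies and decoders into a scalar problem. In the scalar problem, the crossover law requires neither smooth nor matched links, and (L) is the exact condition on the residual under which it holds for all admissible retained signals.

Some restrictions remain. The comparison theorem uses the Gaussian input and the quadratic form of the teacher. For indefinite teachers at finite $p$ it locates the adaptive optimum only to within one measurement, and the fixed optimum is determined only for power-law spectra. The mismatched law \eqref{eq:main} is proved for the scalar problem with an independent residual, and not for the rank-constrained matrix class. All statements concern population regret with a known teacher.

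\appendix
\section{Auxiliary Gaussian estimates}
\begin{lemma}[Convergence of densities]\label{lem:density}
Under the assumptions of Section~\ref{sec:spectral}, consider the partial sums of $F_\infty$ over increasing finite sets of terms that exhaust the series. Their densities are eventually uniformly bounded, and they converge uniformly to a bounded, uniformly continuous density $\rho_\infty$. Moreover $\rho_\infty(0)>0$.
\end{lemma}

\begin{proof}
For a nonnegative spectrum this is \cite[Lemma~6.4]{shah}, and we follow its Fourier argument. The characteristic functions converge pointwise and are eventually dominated by the integrable function $\prod_{j\le3}(1+4t^2(\lambda_j^+)^2)^{-1/4}$. They thus converge in $L^1$, and inversion gives every assertion except positivity. If $\lambda_1^-=0$, positivity is part of the cited lemma. Otherwise $\lambda_1^+X_1^2-\lambda_1^-X_{-1}^2$ has a density bounded away from zero on each compact interval, since each of the two chi-squared densities is positive and continuous on $(0,\infty)$. This property is preserved by convolution with any probability measure.
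\end{proof}

\begin{lemma}[Moments and normal approximation]\label{lem:clt}
Let $R=\sum_i[c_i(W_i^2-1)+2b_iW_i]$ be a finite sum with variance $\varepsilon^2>0$. Then $\E R^4\le27\varepsilon^4$. Along any sequence with $\max_i|c_i|=o(\varepsilon)$ we have $R/\varepsilon\Rightarrow W$.
\end{lemma}

\begin{proof}
We have $\varepsilon^2=\sum_i(2c_i^2+4b_i^2)$. The cumulant generating function of the $i$th term is
\[
-c_it-\tfrac12\log(1-2c_it)+\frac{2b_i^2t^2}{1-2c_it}.
\]
For $n\ge2$, the $n$th cumulant of $R$ is therefore $2^{n-1}(n-1)!\sum_ic_i^{n-2}(c_i^2+nb_i^2)$. Since $c_i^2\le\varepsilon^2/2$, the fourth cumulant is at most $24\varepsilon^4$, which gives the moment bound. For $n\ge3$, the $n$th cumulant of $R/\varepsilon$ is $O_n\bigl((\max_i|c_i|/\varepsilon)^{n-2}\bigr)$, and the method of moments completes the proof.
\end{proof}

\end{document}
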